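\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\bd}{\boldsymbol}
\newcommand{\mb}{\mathbf}
\newcommand{\wh}[1]{\widehat{\mathbf{#1}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\colsp}{colsp}
\DeclareMathOperator{\SNR}{SNR}

\newtheorem{theorem}{Theorem}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Projection Proof of the Convergence Rate of\\ Common and Distinctive Pattern Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Common and distinctive pattern analysis (CDPA) extracts from two high-dimensional datasets one matrix that reflects both their shared latent factors and the shared part of their factor loadings. Its main theorem, due to Shu and Qu, bounds the error in estimating this matrix. The existing proof aligns several systems of singular vectors and relies on the asymptotic theory of an earlier method. We give a short proof that needs neither. The common-pattern matrix has a closed form in orthogonal projections, and this form is a Lipschitz function of the two signals. The theorem then follows from a bound on the spectral norm of the noise. The argument also removes the separation condition on the principal angles, and replaces the original rate by its square, without the logarithmic factor.
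\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Genomic and neuroimaging studies routinely measure the same subjects in more than one way. A basic question about two such datasets is which part of their variation is shared and which part belongs to only one of them.

Canonical correlation analysis (CCA) \cite{Hotelling} finds their most correlated components. Later methods decompose the data matrices themselves. They include joint and individual variation explained (JIVE) \cite{Lock}, angle-based JIVE (AJIVE) \cite{Feng}, decomposition-based CCA (D-CCA) \cite{DCCA}, and its multi-view extension D-GCCA \cite{DGCCA}. The common and distinctive pattern analysis (CDPA) of Shu and Qu \cite{CDPA} applies the D-CCA construction twice, first to the latent factors and then to their coefficient matrices. The result is a \emph{common-pattern matrix} $\mb{C}$. Their main theorem \cite[Theorem~2]{CDPA} states that a plug-in estimator of $\mb{C}$ has scaled squared error $O_P(\delta_\theta)$, and that the proportion of variance it explains is estimated with error $O_P(\delta_\theta^{1/2})$. Here
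\begin{equation}\label{delta}
\delta_\theta=\left(\frac1{\sqrt n}+\sum_{k=1}^2\sqrt{\frac{\log p_k}{n\SNR_k}}\right)\wedge1,
\end{equation}
where $n$ is the sample size, and $p_k$ and $\SNR_k$ are the dimension and the signal-to-noise ratio of the $k$-th dataset.

The proof in \cite{CDPA}, which is the only one we know, has to deal with three difficulties. (i) Principal vectors are not unique, so estimated and population bases are aligned by block-diagonal rotations. This requires distinct principal angles to be separated. (ii) The weights in the decomposition are only H\"older continuous in the canonical correlations, which costs a square root in the rate. (iii) The estimated signals, eigenvalues, canonical variables and coefficient matrices each need an error bound. For these, about a dozen results are taken from the supplement of \cite{DCCA}, which builds on the spiked covariance asymptotics of \cite{WangFan}.

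We avoid (i) and (ii) with one identity. For two subspaces with orthogonal projections $\mb{R}_1$ and $\mb{R}_2$, the map that sends each principal vector to its common part is a product of Lipschitz functions of $\mb{R}_1+\mb{R}_2-|\mb{R}_1-\mb{R}_2|$ and $\mb{R}_1+\mb{R}_2$. For (iii), we place an isometric copy of the population model in $\mathbb{R}^n$. The estimator and this copy of its target are then values of the same Lipschitz map, so only the error in the signals has to be bounded. Beyond textbook linear algebra, the proof uses three general matrix inequalities, all stated in the Appendix. It uses no result from \cite{CDPA,DCCA,WangFan}.

Several ingredients have a history. Describing two subspaces by the sum and difference of their projections is classical \cite{Davis,Halmos}. The leading eigenspace of a sum of projections underlies Carroll's generalized CCA \cite{Carroll} and AJIVE. Perturbation analyses of such projection methods appear in \cite{Sergazinov,YangMa,Song}, where the target is the intersection of the signal spaces. For the common-source estimator of D-GCCA, Niu and Luo \cite{NiuLuo} state a bound on the unsquared error that is linear in the analogue of $\delta_\theta$. These works have targets other than $\mb{C}$. Our contribution is the projection formula for CDPA and the proof based on it.

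Section~\ref{sec:pre} recalls the model and the definition of CDPA. Section~\ref{sec:main} states the projection formula, its stability, and the convergence theorem. Section~\ref{sec:disc} is a brief discussion, and the Appendix contains the proofs.

\section{Preliminaries}\label{sec:pre}

We work in the model of \cite[Section~3.3]{CDPA}. For $k=1,2$, the observed matrix is $\mb{Y}_k=\mb{X}_k+\mb{E}_k\in\mathbb{R}^{p_k\times n}$. The columns of these matrices are i.i.d.\ copies of the mean-zero vectors in
\[
\bd{y}_k=\bd{x}_k+\bd{e}_k,\qquad \bd{x}_k=\mb{B}_{f_k}\bd{f}_k,\qquad \cov(\bd{f}_k)=\mb{I}_{r_k},\qquad \cov(\bd{f}_k,\bd{e}_k)=\mb{0},
\]
where $\mb{B}_{f_k}$ is deterministic with rank $r_k$. The $n$ samples of the pair $(\bd{f}_1,\bd{f}_2)$ are i.i.d. The entries of $\bd{f}_k$ span a subspace of $(\mathcal{L}_0^2,\cov)$ that does not depend on $(n,p_1,p_2)$. Here $(\mathcal{L}_0^2,\cov)$ is the space of mean-zero square-integrable variables with the covariance inner product. Put $\mb{\Sigma}_k=\cov(\bd{x}_k)$ and $\SNR_k=\tr(\mb{\Sigma}_k)/\tr\{\cov(\bd{e}_k)\}$. We write $r$ for $r_{12}=\rank\{\cov(\bd{x}_1,\bd{x}_2)\}$ and assume $r\ge1$.

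\medskip\noindent{\bf Notation.}
We use $\sigma_\ell(\cdot)$ and $\lambda_\ell(\cdot)$ for singular values and eigenvalues in decreasing order, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $\colsp(\cdot)$ for the column space. The symbols $\wedge$ and $\vee$ mean minimum and maximum. A scalar function acts on a symmetric matrix through its eigenvalues, so that $|\mb{M}|=(\mb{M}^2)^{1/2}$. All projections are orthogonal. A \emph{top-$s$ projection} of a symmetric $\mb{M}$ projects onto the span of orthonormal eigenvectors for $\lambda_1(\mb{M}),\dots,\lambda_s(\mb{M})$, with ties broken arbitrarily.

Let $p_1\ge p_2$, and let a $p_1\times p_1$ permutation matrix $\mb{P}$ be given. For the second dataset, a superscript $\diamond$ means that we append $p_1-p_2$ zero rows and then multiply on the left by $\mb{P}$. For the first dataset it has no effect. This operation preserves row spaces and both matrix norms.

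\subsection{Principal vectors and their common part}

Take orthonormal bases of two subspaces, of dimensions $d_1$ and $d_2$, in an inner product space. A singular value decomposition (SVD) of the matrix of inner products between them yields new orthonormal bases $\{u_{1\ell}\}_{\ell\le d_1}$ and $\{u_{2\ell}\}_{\ell\le d_2}$ with
\begin{equation}\label{biorth}
\langle u_{1\ell},u_{2\ell}\rangle=\rho_\ell,\qquad \langle u_{1\ell},u_{2j}\rangle=0\quad(\ell\ne j),\qquad 1\ge\rho_1\ge\rho_2\ge\dots\ge0.
\end{equation}
These are the \emph{principal vectors}, and the $\rho_\ell$ are the cosines of the \emph{principal angles} \cite{Bjorck}. We set $\rho_\ell=0$ for $\ell>d_1\wedge d_2$. In $(\mathcal{L}_0^2,\cov)$ they are called canonical variables and canonical correlations. D-CCA \cite{DCCA} defines the common part of the $\ell$-th pair as $a(\rho_\ell)(u_{1\ell}+u_{2\ell})$, where
\[
a(\rho)=\frac12\left(1-\sqrt{\frac{1-\rho}{1+\rho}}\right)\in\left[0,\frac12\right].
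\]

\subsection{Common and distinctive patterns}

Let $\bd{x}_k^S=[\tr(\mb{\Sigma}_k)]^{-1/2}\bd{x}_k^\diamond$ be the scaled signals. Let $\bd{z}_1,\bd{z}_2\in\mathbb{R}^r$ contain their first $r$ pairs of canonical variables, with correlations $\rho_1,\dots,\rho_r$. The coefficient matrices $\mb{B}_k=\cov(\bd{x}_k^S,\bd{z}_k)$ have rank $r$. Let the columns of $\mb{V}_1,\mb{V}_2\in\mathbb{R}^{p_1\times r}$ be principal vectors of $\colsp(\mb{B}_1)$ and $\colsp(\mb{B}_2)$, with angles $\theta_{B\ell}$. Put
\begin{equation}\label{weights}
\mb{\Omega}=\diag\{a(\rho_\ell)\}_{\ell=1}^r,\qquad \mb{\Omega}_B=\diag\{a(\cos\theta_{B\ell})\}_{\ell=1}^r.
\end{equation}
The \emph{common-pattern vector} of \cite[Definition~1]{CDPA}, with the scaling absorbed into $\mb{B}_k$, is
\begin{equation}\label{c}
\bd{c}=\frac12\sum_{k=1}^2(\mb{V}_1+\mb{V}_2)\,\mb{\Omega}_B\mb{V}_k^\top\mb{B}_k\,\mb{\Omega}\,(\bd{z}_1+\bd{z}_2).
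\end{equation}
Let $\mb{C}$ and $\mb{X}_k^S$ be the $p_1\times n$ sample matrices of $\bd{c}$ and $\bd{x}_k^S$. The scaled common-pattern matrix is $\mb{C}^{(k)}=[\tr(\mb{\Sigma}_k)]^{1/2}\mb{C}$, and the distinctive-pattern matrix is $\mb{\Delta}_k=\mb{X}_k^\diamond-\mb{C}^{(k)}$.

\section{Common Patterns through Projections}\label{sec:main}

We first treat CDPA as a deterministic map on pairs of matrices, and then apply the results to estimation.

\subsection{A projection formula}\label{sec:formula}

Let $\mb{A}_k\in\mathbb{R}^{p_1\times n}$ have rank $r_k$, where $r\le r_k<p_1\wedge n$. Let $\{\bd{u}_{k\ell}\}_{\ell\le r_k}$ be principal vectors of the two row spaces, with cosines $\rho_\ell$. Put $\mb{U}_k=(\bd{u}_{k1},\dots,\bd{u}_{kr})$ and $\mb{B}_k=\mb{A}_k\mb{U}_k$, and form $\mb{V}_k$ and the weights \eqref{weights} as before. The matrix version of \eqref{c} is
\begin{equation}\label{Phi}
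\Phi(\mb{A}_1,\mb{A}_2)=\frac12\sum_{k=1}^2(\mb{V}_1+\mb{V}_2)\,\mb{\Omega}_B\mb{V}_k^\top\mb{B}_k\,\mb{\Omega}\,(\mb{U}_1+\mb{U}_2)^\top.
\end{equation}
All our statements hold for every choice of principal vectors.

If $\rank(\mb{A}_k)<r_k$, we follow the estimator of \cite{CDPA}. The basis of the row space is filled up with zero vectors before the SVD, and the span of $r$ leading left singular vectors of $\mb{B}_k$ replaces $\colsp(\mb{B}_k)$. In every case $\|\mb{U}_k\|_2,\|\mb{V}_k\|_2\le1$ and $\|\mb{\Omega}\|_2,\|\mb{\Omega}_B\|_2\le1/2$, so
\begin{equation}\label{bounded}
\|\Phi(\mb{A}_1,\mb{A}_2)\|_F\le\tfrac12(\|\mb{A}_1\|_F+\|\mb{A}_2\|_F).
\end{equation}

For two projections of the same size, define
\begin{equation}\label{G}
G(\mb{R}_1,\mb{R}_2)=g\big(\mb{R}_1+\mb{R}_2-|\mb{R}_1-\mb{R}_2|\big)\,h(\mb{R}_1+\mb{R}_2),
\qquad g(t)=t\vee0,\quad h(t)=\frac1{t\vee1}.
\end{equation}

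\begin{theorem}\label{thm:formula}
Suppose that $\rank(\mb{A}_k)=r_k$ for $k=1,2$. Let $\mb{R}_k$, $\mb{\Pi}$ and $\mb{T}_k$ be the projections onto the row space of $\mb{A}_k$, onto $\colsp(\mb{U}_1+\mb{U}_2)$ and onto $\colsp(\mb{B}_k)$, respectively. Then
\begin{equation}\label{formula}
\Phi(\mb{A}_1,\mb{A}_2)=G(\mb{T}_1,\mb{T}_2)\,\frac{\mb{A}_1+\mb{A}_2}{2}\,\mb{\Pi}\,G(\mb{R}_1,\mb{R}_2)^\top.
\end{equation}
Moreover,
\begin{enumerate}[(i)]
\item $\mb{\Pi}$ is a top-$r$ projection of $\mb{R}_1+\mb{R}_2$, whose eigengap $\lambda_r-\lambda_{r+1}$ is at least $\rho_r-\rho_{r+1}$;
\item $\mb{T}_k$ is the top-$r$ projection of $\mb{A}_k\mb{\Pi}\mb{A}_k^\top$, whose eigengap $\lambda_r-\lambda_{r+1}$ is at least $\sigma_{r_k}^2(\mb{A}_k)/2$.
\end{enumerate}
\end{theorem}

In particular, $\Phi$ does not depend on the choice of principal vectors when $\rho_r>\rho_{r+1}$. This is the matrix form of the uniqueness result \cite[Theorem~1]{CDPA}.

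\subsection{Stability of the common pattern}

Each factor in \eqref{formula} is Lipschitz in $(\mb{A}_1,\mb{A}_2)$, which gives the following bound.

\begin{theorem}\label{thm:lip}
For $k=1,2$, let $\mb{A}_k,\wh{A}_k\in\mathbb{R}^{p_1\times n}$ have Frobenius norm at most one, with $\rank(\wh{A}_k)\le\rank(\mb{A}_k)=r_k$. Suppose that the pair $(\mb{A}_1,\mb{A}_2)$ satisfies
\[
\sigma_{r_1}^2(\mb{A}_1)\wedge\sigma_{r_2}^2(\mb{A}_2)\wedge(\rho_r-\rho_{r+1})\ge\gamma>0.
\]
Then, for an absolute constant $\kappa$,
\[
\|\Phi(\wh{A}_1,\wh{A}_2)-\Phi(\mb{A}_1,\mb{A}_2)\|_F\le\kappa\gamma^{-3}\sum_{k=1}^2\|\wh{A}_k-\mb{A}_k\|_F.
\]
\end{theorem}

\begin{remark}
The function $a$ is not Lipschitz at $\rho=1$. However, $2a(\cos\theta)=(1+\cos\theta-\sin\theta)/(1+\cos\theta)$ is Lipschitz in the pair $(\cos\theta,\sin\theta)$. Formula \eqref{G} reads the cosine from the sum of the projections and the sine from their difference. This is why no square root is lost.
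\end{remark}

\subsection{Estimation}\label{sec:est}

As in the theorem of \cite{CDPA}, the ranks $r_1,r_2,r$ and the permutation $\mb{P}$ are given. The signal estimator $\wh{X}_k$ is the soft-thresholding estimator of \cite{WangFan,DCCA}. It keeps the top $r_k$ terms of the SVD of $\mb{Y}_k$ and replaces their singular values by
\[
\big[\{\sigma_\ell^2(\mb{Y}_k)-\tau_kp_k\}\vee0\big]^{1/2},
\qquad\text{where}\quad
\tau_k=\frac{\sum_{\ell>r_k}\sigma_\ell^2(\mb{Y}_k)}{np_k-nr_k-p_kr_k}.
\]
With $\wh{\Sigma}_k=\wh{X}_k\wh{X}_k^\top/n$, the CDPA estimators are
\begin{equation}\label{Chat}
\wh{C}=\sqrt n\,\Phi(\wh{A}_1,\wh{A}_2),\qquad
\wh{C}^{(k)}=[\tr(\wh{\Sigma}_k)]^{1/2}\wh{C},
\qquad\text{where}\quad
\wh{A}_k=\frac{\wh{X}_k^\diamond}{\|\wh{X}_k\|_F}.
\end{equation}
We read $\wh{A}_k$ as $\mb{0}$ if $\wh{X}_k=\mb{0}$. These are the estimators of \cite[Section~3.3]{CDPA}. Indeed, when \eqref{Phi} is formed from $(\wh{A}_1,\wh{A}_2)$, the quantities defined there are
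\begin{gather*}
\wh{Z}_k^{[1:r,:]}=\sqrt n\,\mb{U}_k^\top,\qquad
\wh{C}_0=\sqrt n\,\mb{\Omega}(\mb{U}_1+\mb{U}_2)^\top,\qquad
\wh{B}_k^\diamond=[\tr(\wh{\Sigma}_k)]^{1/2}\mb{B}_k,\\
\wh{V}_{B_k}=\mb{V}_k,\qquad
[\hat{\bd{c}}_{B\ell}]_{\ell=1}^r=(\mb{V}_1+\mb{V}_2)\mb{\Omega}_B.
\end{gather*}

\begin{assump}\label{assump}
Let $\cov(\bd{y}_k)=\mb{V}_k^{(y)}\mb{\Lambda}_k^{(y)}(\mb{V}_k^{(y)})^\top$ be an eigendecomposition, with eigenvalues $\lambda_{k,1}\ge\dots\ge\lambda_{k,p_k}$. There are positive constants $\kappa_0,\kappa_1,\kappa_s,s_0$ such that the following hold for $k=1,2$ as $n\to\infty$.
\begin{enumerate}[(I)]
\item $\lambda_{k,p_k}\ge\kappa_1$.
\item $p_k>\kappa_0n$ and $\lambda_{k,r_k}\to\infty$, and both $p_k/(n\lambda_{k,r_k})$ and $\lambda_{k,1}/\lambda_{k,r_k}$ are bounded.
\item The entries of $\mb{Z}_k^{(y)}=(\mb{\Lambda}_k^{(y)})^{-1/2}(\mb{V}_k^{(y)})^\top\mb{Y}_k$ are independent, with sub-Gaussian norm at most $\kappa_s$.
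\item $\|\cov(\bd{e}_k)\|_2\le s_0$, and the entries of $\bd{f}_k$ have finite fourth moments.
\end{enumerate}
\end{assump}

This is implied by Assumption~1 of \cite{CDPA}. Conditions (I)--(III) are parts of its conditions (I)--(III). Condition (IV) follows from its condition (V), which bounds the absolute row sums of $\cov(\bd{e}_k)$ and the tails of $\bd{f}_k$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{assump} holds and $r\ge1$. Define
\[
\varepsilon_n=\frac1{\sqrt n}+\sum_{k=1}^2\frac1{\sqrt{n\SNR_k}}.
\]
Then $\varepsilon_n=O(\delta_\theta)$. For $k=1,2$, with $\|\cdot\|_\star$ either the Frobenius norm or the spectral norm,
\begin{equation}\label{main1}
\frac{\|\wh{C}-\mb{C}\|_\star^2}{\frac12(\|\mb{X}_1^S\|_\star^2+\|\mb{X}_2^S\|_\star^2)}
\ \vee\
\frac{\|\wh{C}^{(k)}-\mb{C}^{(k)}\|_\star^2}{\|\mb{X}_k\|_\star^2}=O_P(\varepsilon_n^2),
\end{equation}
and
\begin{equation}\label{main2}
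\left|\tr\Big(\frac1n\wh{C}\wh{C}^\top\Big)-\tr\{\cov(\bd{c})\}\right|=O_P(\varepsilon_n).
\end{equation}
\end{theorem}

\begin{remark}
Since $\delta_\theta\le1$, the bounds \eqref{main1} and \eqref{main2} are $O_P(\delta_\theta)$ and $O_P(\delta_\theta^{1/2})$, respectively. Thus Theorem~\ref{thm:main} contains Theorem~2 of \cite{CDPA}. It does not need the conditions imposed there on the separation of the $\cos\theta_{B\ell}$, the separation of the spiked eigenvalues, or the size of the individual loadings. By \eqref{denoise} below and the triangle inequality, the bound for $\wh{C}^{(k)}$ in \eqref{main1} also holds for the estimator $\wh{X}_k^\diamond-\wh{C}^{(k)}$ of $\mb{\Delta}_k$.
\end{remark}

\section{Discussion}\label{sec:disc}

CDPA is defined through individual principal vectors, which are unstable when two angles nearly coincide. Formula \eqref{formula} shows that the common pattern does not inherit this instability. The only gaps that enter are those that define the ranks $r_1$, $r_2$ and $r$.

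Two questions are not addressed here. First, we have not tried to optimize the power of $\gamma$ in Theorem~\ref{thm:lip}, which would matter if the ranks grew or $\rho_r$ tended to zero. Second, we prove no lower bound. It would be interesting to compare $\varepsilon_n$ with the minimax rate, as has been done for shared subspaces in \cite{YangMa,Song}.

\appendix
\renewcommand\theequation{A\arabic{equation}}
\setcounter{equation}{0}

\section{Theoretical Proofs}

We use the following three facts, in which $\mb{M}$ and $\wh{M}$ are symmetric matrices of the same size.
\begin{enumerate}
\item[(F1)] If $f:\mathbb{R}\to\mathbb{R}$ is $1$-Lipschitz, then $\|f(\wh{M})-f(\mb{M})\|_F\le\|\wh{M}-\mb{M}\|_F$ \cite{Kittaneh}. Indeed, in terms of orthonormal eigenpairs $(\hat\alpha_i,\hat{\bd{q}}_i)$ and $(\alpha_j,\bd{q}_j)$, the square of the left side is $\sum_{i,j}\{f(\hat\alpha_i)-f(\alpha_j)\}^2(\hat{\bd{q}}_i^\top\bd{q}_j)^2$.
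\item[(F2)] If $\lambda_s(\mb{M})-\lambda_{s+1}(\mb{M})\ge\gamma>0$, then any top-$s$ projections of $\wh{M}$ and $\mb{M}$ differ in Frobenius norm by at most $2^{3/2}\|\wh{M}-\mb{M}\|_F/\gamma$. This is the Davis--Kahan theorem in the form of \cite[Theorem~2]{Yu}. It needs no gap for $\wh{M}$.
\item[(F3)] A $p\times n$ matrix with independent mean-zero entries of uniformly bounded sub-Gaussian norm has spectral norm $O_P(\sqrt p+\sqrt n)$ \cite[Theorem~4.4.5]{Vershynin}.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:formula}}

Let $(\bd{u},\bd{v})$ be a pair of principal vectors of the ranges of $\mb{R}_1$ and $\mb{R}_2$, with cosine $\rho$ and sine $s=\sqrt{1-\rho^2}$. By \eqref{biorth}, $\mb{R}_1\bd{v}=\rho\bd{u}$ and $\mb{R}_2\bd{u}=\rho\bd{v}$. Hence
\begin{equation}\label{plane}
(\mb{R}_1+\mb{R}_2)(\bd{u}\pm\bd{v})=(1\pm\rho)(\bd{u}\pm\bd{v}),\qquad
(\mb{R}_1-\mb{R}_2)(\bd{u}\pm\bd{v})=(1\pm\rho)(\bd{u}\mp\bd{v}).
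\end{equation}
Applying the second identity twice shows that $|\mb{R}_1-\mb{R}_2|$ multiplies $\bd{u}\pm\bd{v}$ by $s$. So $G(\mb{R}_1,\mb{R}_2)$ multiplies $\bd{u}+\bd{v}$ by $(1+\rho-s)/(1+\rho)=2a(\rho)$. It annihilates $\bd{u}-\bd{v}$, because $1-\rho\le s$. Therefore
\begin{equation}\label{key}
G(\mb{R}_1,\mb{R}_2)\bd{u}=G(\mb{R}_1,\mb{R}_2)\bd{v}=a(\rho)(\bd{u}+\bd{v}).
\end{equation}

This computation is valid for any two projections. For $(\mb{T}_1,\mb{T}_2)$, since $\mb{B}_k=\mb{V}_k\mb{V}_k^\top\mb{B}_k$, it gives
\begin{equation}\label{left}
G(\mb{T}_1,\mb{T}_2)\mb{B}_k=(\mb{V}_1+\mb{V}_2)\mb{\Omega}_B\mb{V}_k^\top\mb{B}_k.
\end{equation}
Next, put $\bd{u}_{k\ell}=\bd{0}$ for $\ell>r_k$. The spaces $\lspan(\bd{u}_{1\ell},\bd{u}_{2\ell})$ are mutually orthogonal by \eqref{biorth}, so
\begin{equation}\label{Pi}
\mb{\Pi}\bd{u}_{k\ell}=\tfrac12(\bd{u}_{1\ell}+\bd{u}_{2\ell})\quad(\ell\le r),\qquad
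\mb{\Pi}\bd{u}_{k\ell}=\bd{0}\quad(\ell>r).
\end{equation}
Expanding $\mb{A}_k=\sum_\ell\mb{A}_k\bd{u}_{k\ell}\bd{u}_{k\ell}^\top$ and using \eqref{key} and \eqref{Pi}, we obtain
\begin{equation}\label{right}
\mb{A}_k\mb{\Pi}\,G(\mb{R}_1,\mb{R}_2)^\top=\mb{B}_k\mb{\Omega}(\mb{U}_1+\mb{U}_2)^\top,\qquad
\mb{A}_k\mb{\Pi}\mb{A}_k^\top=\mb{B}_k\diag\Big\{\frac{1+\rho_\ell}2\Big\}_{\ell=1}^r\mb{B}_k^\top.
\end{equation}
The first identity and \eqref{left} give \eqref{formula}. The second gives (ii), since $\sigma_r(\mb{B}_k)\ge\sigma_{r_k}(\mb{A}_k)$.

Finally, by \eqref{plane}, $\mb{R}_1+\mb{R}_2$ has eigenvalue $1+\rho_\ell$ on $\bd{u}_{1\ell}+\bd{u}_{2\ell}$ for $\ell\le r_1\wedge r_2$. Its other eigenvalues are $1-\rho_\ell$ on the nonzero differences, $1$ on the unpaired principal vectors, and $0$. This gives (i).\qed

\subsection{Proof of Theorem~\ref{thm:lip}}

Put $\eta=\sum_k\|\wh{A}_k-\mb{A}_k\|_F$, and note that $\gamma\le1$. If $\rank(\wh{A}_k)<r_k$ for some $k$, then $\eta\ge\sigma_{r_k}(\mb{A}_k)\ge\sqrt\gamma$, and the claim follows from \eqref{bounded}. Otherwise Theorem~\ref{thm:formula} applies to both pairs. Mark the projections of $(\wh{A}_1,\wh{A}_2)$ with hats, and write $\lesssim$ for inequality up to an absolute constant.

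Apply (F2) in turn to $\mb{A}_k^\top\mb{A}_k$ with $s=r_k$, and to $\mb{R}_1+\mb{R}_2$ and $\mb{A}_k\mb{\Pi}\mb{A}_k^\top$ with $s=r$. All the gaps are at least $\gamma/2$, so
\[
\|\wh{R}_k-\mb{R}_k\|_F\lesssim\eta/\gamma,\qquad
\|\wh{\Pi}-\mb{\Pi}\|_F\lesssim\eta/\gamma^2,\qquad
\|\wh{T}_k-\mb{T}_k\|_F\lesssim\eta/\gamma^3.
\]
The functions $g$, $h$ and $|\cdot|$ are $1$-Lipschitz, and the two factors in \eqref{G} have spectral norms at most $2$ and $1$. Hence (F1) gives
\[
\|G(\wh{R}_1,\wh{R}_2)-G(\mb{R}_1,\mb{R}_2)\|_F\le4\sum_{k=1}^2\|\wh{R}_k-\mb{R}_k\|_F,
\]
and likewise for $(\mb{T}_1,\mb{T}_2)$. Thus each of the four factors in \eqref{formula} has spectral norm at most $2$ and changes by $\lesssim\eta/\gamma^3$ in Frobenius norm. Replacing the factors one at a time completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Throughout, $n$ is sufficiently large. Let $\mb{J}_k$ be the projection onto the orthogonal complement of $\colsp(\mb{\Sigma}_k)$, so that $\mb{J}_k\bd{y}_k=\mb{J}_k\bd{e}_k$.

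\medskip\noindent\emph{Step 1: the scales.}
Since $\cov(\bd{y}_k)=\mb{\Sigma}_k+\cov(\bd{e}_k)$, Weyl's inequality gives $\lambda_{r_k}(\mb{\Sigma}_k)\ge\lambda_{k,r_k}-s_0$ and $\tr(\mb{\Sigma}_k)\le r_k\lambda_{k,1}$. The population canonical correlations do not depend on $n$, and $\rho_r>0=\rho_{r+1}$. By (II), there is therefore a constant $\gamma>0$ with
\begin{equation}\label{gap}
\lambda_{r_k}(\mb{\Sigma}_k)/\tr(\mb{\Sigma}_k)\ge\gamma\quad(k=1,2),\qquad \rho_r-\rho_{r+1}\ge\gamma.
\end{equation}
By (I) and (IV),
\[
\kappa_1(p_k-r_k)\le\tr\{\cov(\mb{J}_k\bd{y}_k)\}\le\tr\{\cov(\bd{e}_k)\}\le s_0p_k.
\]
So $1/(n\SNR_k)$ has the same order as $p_k/\{n\tr(\mb{\Sigma}_k)\}$, which is bounded by (II). Thus $\varepsilon_n=O(1)$. As $\varepsilon_n\wedge1\le\delta_\theta$, we get $\varepsilon_n=O(\delta_\theta)$.

\medskip\noindent\emph{Step 2: the signal estimator.}
We have $\mb{J}_k\mb{E}_k=\mb{J}_k\mb{Y}_k=\mb{N}_k\mb{Z}_k^{(y)}$, where $\mb{N}_k=\mb{J}_k\mb{V}_k^{(y)}(\mb{\Lambda}_k^{(y)})^{1/2}$ satisfies $\|\mb{N}_k\|_2^2=\|\cov(\mb{J}_k\bd{e}_k)\|_2\le s_0$. The rest of the noise satisfies $E\|(\mb{I}-\mb{J}_k)\mb{E}_k\|_F^2\le nr_ks_0$. By (F3), Markov's inequality and $p_k>\kappa_0n$,
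\[
\|\mb{E}_k\|_2=O_P(\sqrt{p_k}).
\]
For $\ell>r_k$, Weyl's inequality gives $\sigma_\ell(\mb{Y}_k)\le\|\mb{E}_k\|_2$. At most $n$ of these values are nonzero, so
\[
\tau_kp_k\le\frac{np_k}{np_k-nr_k-p_kr_k}\|\mb{E}_k\|_2^2\le4\|\mb{E}_k\|_2^2.
\]
Thresholding lowers each of the top $r_k$ singular values by at most $\sqrt{\tau_kp_k}$ and deletes the others. Hence $\|\wh{X}_k-\mb{Y}_k\|_2\le2\|\mb{E}_k\|_2$, and $\|\wh{X}_k-\mb{X}_k\|_2\le3\|\mb{E}_k\|_2$. The last difference has rank at most $2r_k$, so Step~1 gives
\begin{equation}\label{denoise}
\frac{\|\wh{X}_k-\mb{X}_k\|_F}{\sqrt{n\tr(\mb{\Sigma}_k)}}=O_P\left(\sqrt{\frac{p_k}{n\tr(\mb{\Sigma}_k)}}\right)=O_P(\varepsilon_n).
\end{equation}

\medskip\noindent\emph{Step 3: a copy of the population in $\mathbb{R}^n$.}
Let the entries of $\bd{\xi}\in\mathbb{R}^m$ be an orthonormal basis, not depending on $n$, of the space spanned by the entries of $\bd{f}_1$ and $\bd{f}_2$. Let $\mb{\Xi}\in\mathbb{R}^{m\times n}$ be its sample matrix. Write $\bd{x}_k^S=\mb{L}_k\bd{\xi}$ and $\bd{c}=\mb{K}\bd{\xi}$. Then $\mb{X}_k^S=\mb{L}_k\mb{\Xi}$, $\mb{C}=\mb{K}\mb{\Xi}$ and $\|\mb{L}_k\|_F=1$.

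Take a polar decomposition $\mb{\Xi}/\sqrt n=\mb{H}\mb{W}$, where $\mb{H}$ is positive semidefinite and $\mb{W}\mb{W}^\top=\mb{I}_m$. Since $|t-1|\le|t^2-1|$ for $t\ge0$,
\begin{equation}\label{polar}
\|\mb{\Xi}/\sqrt n-\mb{W}\|_F=\|\mb{H}-\mb{I}_m\|_F\le\|\mb{\Xi}\mb{\Xi}^\top/n-\mb{I}_m\|_F=O_P(n^{-1/2}).
\end{equation}
The last step holds because that norm has mean square at most $E(\bd{\xi}^\top\bd{\xi})^2/n$, and the numerator is a finite constant by (IV).

Put $\mb{A}_k=\mb{L}_k\mb{W}$. For each realization of $\mb{W}$, the map $\bd{b}^\top\bd{\xi}\mapsto\bd{b}^\top\mb{W}$, $\bd{b}\in\mathbb{R}^m$, is a linear isometry into $\mathbb{R}^n$. It sends the entries of $\bd{x}_k^S$ to the rows of $\mb{A}_k$. It therefore sends canonical variables to principal vectors, and it preserves the inner products that define $\rho_\ell$ and $\mb{B}_k$. Applying it to \eqref{c} entry by entry gives \eqref{Phi}, that is,
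\begin{equation}\label{copy}
\mb{K}\mb{W}=\Phi(\mb{A}_1,\mb{A}_2).
\end{equation}
In particular, $\tr\{\cov(\bd{c})\}=\|\mb{K}\|_F^2=\|\mb{K}\mb{W}\|_F^2\le1$ by \eqref{bounded}. Also $\mb{A}_k\mb{A}_k^\top=\cov(\bd{x}_k^S)$. So $\|\mb{A}_k\|_F=1$, and by \eqref{gap} the pair $(\mb{A}_1,\mb{A}_2)$ meets the conditions of Theorem~\ref{thm:lip}.

\medskip\noindent\emph{Step 4: conclusion.}
Let $\mu_k=[\tr(\wh{\Sigma}_k)/\tr(\mb{\Sigma}_k)]^{1/2}$, so that $\mu_k\wh{A}_k=\wh{X}_k^\diamond/\sqrt{n\tr(\mb{\Sigma}_k)}$ has Frobenius norm $\mu_k$. By \eqref{denoise} and \eqref{polar}, $\|\mu_k\wh{A}_k-\mb{A}_k\|_F=O_P(\varepsilon_n)$. Comparing norms gives $|\mu_k-1|=O_P(\varepsilon_n)$, and hence $\|\wh{A}_k-\mb{A}_k\|_F=O_P(\varepsilon_n)$. Theorem~\ref{thm:lip}, \eqref{Chat} and \eqref{copy} now yield
\begin{equation}\label{final}
\|\wh{C}/\sqrt n-\mb{K}\mb{W}\|_F=O_P(\varepsilon_n).
\end{equation}
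Both matrices here have Frobenius norm at most one, and their squared norms are the two traces in \eqref{main2}. This proves \eqref{main2}.

From \eqref{final}, \eqref{polar} and $\mb{C}=\mb{K}\mb{\Xi}$, we get $\|\wh{C}-\mb{C}\|_F=O_P(\sqrt n\,\varepsilon_n)$. Consequently,
\[
[\tr(\mb{\Sigma}_k)]^{-1/2}\|\wh{C}^{(k)}-\mb{C}^{(k)}\|_F\le|\mu_k-1|\,\|\wh{C}\|_F+\|\wh{C}-\mb{C}\|_F=O_P(\sqrt n\,\varepsilon_n).
\]
For the denominators, \eqref{polar} and \eqref{gap} give
\[
[\tr(\mb{\Sigma}_k)]^{-1/2}\|\mb{X}_k\|_\star=\|\mb{X}_k^S\|_\star\ge\sqrt n\,\{\|\mb{A}_k\|_2-o_P(1)\}\ge\sqrt n\,\{\sqrt\gamma-o_P(1)\}.
\]
Since $\|\cdot\|_\star\le\|\cdot\|_F$, this proves \eqref{main1}.\qed

\end{document}
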